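# Necessary and sufficient conditions for exactness of the positive semidefinite penalty in quadratically constrained quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Du and Yuan introduced a positive semidefinite penalty for quadratically constrained quadratic programming (QCQP). Their exactness theorems assume the Abadie constraint qualification and a second-order sufficient condition. We give necessary and sufficient conditions instead. For every QCQP, the penalty is locally exact if and only if the $\ell_1$ penalty is locally exact on an affine subspace determined by the semidefinite relaxation. Suppose further that the constraints active at each global minimizer have proportional Hessians, or are products of affine functions, or are two inequalities. Then, under a boundedness condition that is itself necessary, global exactness is equivalent to the Karush–Kuhn–Tucker conditions on that subspace at all global minimizers. For problems with $m$ constraints whose Hessians span a space of dimension $q$, the second-order condition can be deleted from the global theorem of Gu, Du and Yuan precisely when $q\le1$ or $m\le2$. Deciding exactness is co-NP-hard already for $q\le2$.

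*Keywords:* quadratically constrained quadratic programming; semidefinite relaxation; exact penalty; facial reduction.

## 1. Introduction

We study the QCQP problem

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & f(x):=x^TQ_0x+2g_0^Tx\\
\text{s.t.}\quad & c_i(x)=0,\quad i=1,\dots,m_e,\\
& c_i(x)\ge0,\quad i=m_e+1,\dots,m,
\end{aligned}\tag{1.1}
$$

where $c_i(x)=x^TQ_ix+2g_i^Tx+b_i$, all matrices are real symmetric, and the feasible set $F$ is nonempty. The semidefinite relaxation (SDR) replaces $xx^T$ by $xx^T+Z$ with $Z\succeq0$. Gu, Du & Yuan (2021) add a term $P\cdot Z$ to the objective of SDR, where '$\cdot$' is the Frobenius inner product. We ask when a finite $P$ recovers the solutions of (1.1).

### 1.1 Related works

Gu, Du & Yuan (2021, Theorem 2.4) prove local exactness at a minimizer that satisfies the Abadie constraint qualification (ACQ) and at which the Hessian of the Lagrangian is positive on all nonzero tangent directions. Their Theorem 2.5 gives global exactness if, in addition, this point is the unique global minimizer and a level set is bounded.

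Weaker sufficient conditions follow from the theory of the $\ell_1$ penalty, because $\operatorname{tr}Z$ bounds the constraint violation up to a constant. Local $\ell_1$ exactness is equivalent to calmness (Burke, 1991). It holds under a Lipschitz error bound, and also under the usual second-order sufficient condition (Han & Mangasarian, 1979). It implies the Karush–Kuhn–Tucker (KKT) conditions, but the converse fails in general.

Work on related matrix penalties also relies on regularity of the constraints. Madani *et al.* (2020) obtain rank-one solutions of a linearized penalty problem under linear independence conditions. Bi & Pan (2016), Qian, Pan & Liu (2022) and Qian *et al.* (2024) derive exact penalties for rank constraints from Lipschitz error bounds.

The result closest to our first-order theory is due to Dickinson & Hildebrand (2016). For a copositive matrix $A$, they characterize the matrices $B$ such that $A+\delta B$ is copositive for some $\delta>0$, by linear inequalities at the zeros of $A$. After homogenization, this is essentially the case of our Lemma 3.2 in which the constraint does not change sign. Optimality conditions for two quadratic constraints were studied by Peng & Yuan (1997).

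### 1.2 Our contribution

Theorems 2.3 and 2.5 characterize local and global exactness for arbitrary constraints. Their main content is the necessity part: on an affine subspace $\mathcal A$ obtained by facial reduction, the semidefinite penalty is exact only when the $\ell_1$ penalty is.

Our main results are Theorems 3.5 and 3.6. For the constraint classes in Assumption 3.1, they show that the KKT conditions on $\mathcal A$ at the minimizers are necessary and sufficient for exactness, subject to boundedness in the global case. These classes include:

- any number of ball, reverse-ball, sphere and linear constraints;
- one arbitrary quadratic constraint with any number of linear constraints;
- any number of binary, linear complementarity and linear constraints;
- two arbitrary quadratic inequalities.

For these classes we need no constraint qualification, error bound, second-order condition or uniqueness of the minimizer. Example 4.1 is covered although ACQ, the error bound and the second-order condition all fail. Theorem 4.3 shows that the restrictions on the number of constraints and on the span of their Hessians are sharp.

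### 1.3 Organization

Section 2 treats general QCQP. Section 3 proves the first-order characterization. Section 4 gives examples, sharpness and hardness, and Section 5 concludes.

## 2. Penalty problem

### 2.1 Notation

Let

$$
G=\{(x,Z)\mid Z\succeq0,\ \ c_i(x)+Q_i\cdot Z=0\ (i\le m_e),\ \ c_i(x)+Q_i\cdot Z\ge0\ (i>m_e)\}.
$$

The penalty problem is

$$
\min_{(x,Z)\in G}\ \mathscr L(x,Z,P):=f(x)+(Q_0+P)\cdot Z. \tag{2.1}
$$

The constraint violation $v(x)=\sum_{i\le m_e}|c_i(x)|+\sum_{i>m_e}\max\{-c_i(x),0\}$ satisfies

$$
v(x)\le\Big(\sum_{i=1}^m\|Q_i\|_2\Big)\operatorname{tr}Z\qquad\text{for }(x,Z)\in G. \tag{2.2}
$$

We write $S$ for the set of global minimizers of (1.1) and $f^\star$ for the optimal value. The letter $C$ denotes positive constants that may change from line to line. ACQ at $x$ means that the tangent cone $\mathrm{SFD}(x)$ of $F$ equals the linearized cone $\mathrm{LFD}(x)$.

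The penalty is *locally exact* at $x^\star\in F$ if $(x^\star,0)$ is a local minimizer of (2.1) for some $P$. This is equivalent to the existence of $\rho\ge0$ such that

$$
f(x)+\rho\operatorname{tr}Z\ge f(x^\star) \tag{2.3}
$$

for all $(x,Z)\in G$ near $(x^\star,0)$. In one direction take $\rho=\|Q_0+P\|_2$. In the other, every $P\succ(\rho+\|Q_0\|_2)I$ gives $\mathscr L(x,Z,P)>f(x^\star)$ whenever (2.3) holds and $Z\neq0$. In particular, for such $P$ the minimizer $(x^\star,0)$ is strict if $x^\star$ is.

When $S\ne\emptyset$, the penalty is *globally exact* if there is $\bar P\succeq0$ such that the solution set of (2.1) is $S\times\{0\}$ for all $P\succ\bar P$. By the same argument, this holds if and only if

$$
\mathrm{LS}_\rho:=\{x\mid f(x)+\rho\operatorname{tr}Z<f^\star\text{ for some }Z\text{ with }(x,Z)\in G\}
$$

is empty for some $\rho\ge0$.

Choose $(\bar x,\bar Z)\in G$ with $\bar Z$ of largest rank, and put

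$$
V=\operatorname{range}\bar Z,\qquad \mathcal A=\bar x+V.
$$

This is facial reduction (Borwein & Wolkowicz, 1981) applied to SDR. If SDR has a feasible point with $Z\succ0$, then $\mathcal A=\mathbb R^n$.

We call $x\in F$ a *reduced KKT point* if there is $\alpha\in\mathbb R^m$ such that

$$
\nabla f(x)-\sum_{i=1}^m\alpha_i\nabla c_i(x)\in V^\perp,\qquad \alpha_i\ge0,\quad\alpha_ic_i(x)=0\quad(i>m_e).
$$

Every KKT point is a reduced KKT point.

### 2.2 Exact penalty

**Lemma 2.1** Every $(x,Z)\in G$ satisfies $x\in\mathcal A$ and $\operatorname{range}Z\subset V$. In particular, $\mathcal A$ contains $F$ and does not depend on the choice of $(\bar x,\bar Z)$.

*Proof.* The constraints of $G$ are convex in $(x,xx^T+Z)$. Taking a midpoint in these variables shows that $G$ contains

$$
\Big(\tfrac12(x+\bar x),\ \tfrac12(Z+\bar Z)+\tfrac14(x-\bar x)(x-\bar x)^T\Big).
$$

The range of this matrix is $V+\operatorname{range}Z+\mathbb R(x-\bar x)$. By maximality of the rank, it equals $V$. □

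Let the columns of $R$ be an orthonormal basis of $V$. By Lemma 2.1, the substitution $x=\bar x+R\xi$, $Z=R\Xi R^T$ identifies (2.1) with the penalty problem of the restriction of (1.1) to $\mathcal A$. It preserves traces and turns reduced KKT points into KKT points. The case $V=\{0\}$ is trivial, so in proofs we may assume

$$
\mathcal A=\mathbb R^n,\qquad\bar Z\succ0. \tag{2.4}
$$

The next lemma is a converse of (2.2). Its proof is the standard argument for bounded linear regularity (Bauschke *et al.*, 1999), a property also used for rank constraints by Qian, Pan & Liu (2022, Remark 3.1).

**Lemma 2.2** Let $x^\star\in F$. There is $C$ such that for every $x\in\mathcal A$ with $\|x-x^\star\|\le1$, some $(x',Z')\in G$ satisfies $\|x'-x\|+\operatorname{tr}Z'\le Cv(x)$.

*Proof.* Assume (2.4). The map

$$
W(x,Z)=\begin{pmatrix}1&x^T\\x&xx^T+Z\end{pmatrix}
$$

sends $G$ bijectively onto the set of positive semidefinite matrices in a polyhedron $\mathcal P$. This polyhedron is defined by $W_{11}=1$ and the $m$ lifted constraints. Moreover, $\bar W=W(\bar x,\bar Z)\succ0$.

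The matrix $W_x=W(x,0)$ violates the constraints of $\mathcal P$ by $v(x)$ in total. By the error bound for linear systems (Hoffman, 1952), there is $D$ with $W_x+D\in\mathcal P$ and $\|D\|_2\le Cv(x)$. Put

$$
t=\frac{\|D\|_2}{\lambda_{\min}(\bar W)},\qquad W'=\frac{W_x+D+t\bar W}{1+t}.
$$

Then $W'\in\mathcal P$, $W'\succeq0$ and $\|W'-W_x\|_2\le Cv(x)$. The inverse of the map $W$ is Lipschitz on bounded sets, so $(x',Z')=W^{-1}(W')$ has the required property. □

**Theorem 2.3** The penalty is locally exact at $x^\star\in F$ if and only if, for some $\rho\geq0$, the point $x^\star$ is a local minimizer of $f+\rho v$ on $\mathcal A$. In that case every $x\in F$ near $x^\star$ with $f(x)=f(x^\star)$ is a reduced KKT point.

*Proof.* Sufficiency follows from (2.2) and Lemma 2.1.

Conversely, assume (2.3) and let $x\in\mathcal A$ be near $x^\star$. The point $(x',Z')$ of Lemma 2.2 is near $(x^\star,0)$. Hence

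$$
f(x^\star)\le f(x')+\rho\operatorname{tr}Z'\le f(x)+Cv(x).
$$

Finally, a nearby $x\in F$ with $f(x)=f(x^\star)$ is also a local minimizer of $f+Cv$ on $\mathcal A$. The first-order condition $0\in\nabla f(x)+C\partial v(x)+V^\perp$ provides the multipliers. □

**Assumption 2.4** The set $S$ is nonempty, and $\mathrm{LS}_\rho$ is bounded for some $\rho\ge0$.

The level set assumed bounded by Gu, Du & Yuan contains $\mathrm{LS}_0$, so their hypotheses imply Assumption 2.4.

**Theorem 2.5** Let $S\neq\emptyset$. The penalty is globally exact if and only if Assumption 2.4 holds and the equivalent conditions of Theorem 2.3 hold at every point of $S$.

*Proof.* If $\mathrm{LS}_\rho=\emptyset$, both conditions hold.

Conversely, assume both, and suppose that for every integer $k\ge1$ some $(x^k,Z^k)\in G$ satisfies $f(x^k)+k\operatorname{tr}Z^k<f^\star$. The sets $\mathrm{LS}_\rho$ decrease with $\rho$, so $\{x^k\}$ is bounded. Therefore $Z^k\to0$. A subsequence converges to a point $(\hat x,0)\in G$ with $f(\hat x)\le f^\star$, so $\hat x\in S$. This contradicts (2.3) at $\hat x$. □

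## 3. Exactness from first-order conditions

**Assumption 3.1** At the point $x^\star\in F$, at least one of the following holds.

(a) The matrices $Q_i$ of the active constraints are scalar multiples of one matrix.

(b) Each active constraint function is a product of two affine functions, possibly constant.

(c) Exactly two constraints are active, and no linear combination of the equality constraints restricts on $\mathcal A$ to a nonzero product of two affine functions that both vanish at $x^\star$.

(d) Exactly two constraints are active, and ACQ holds at $x^\star$.

Equality constraints always count as active. Thus (c) holds whenever the active constraints are two inequalities.

### 3.1 One quadratic function on a polyhedron

**Lemma 3.2** Let $\Pi$ be a polyhedron, and let $f,h$ be quadratic functions that vanish at $x^\star\in\Pi$. Suppose that every $x\in\Pi$ near $x^\star$ with $h(x)=0$ satisfies:

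(i) $f(x)\ge0$;

(ii) if $f(x)=0$, there is $\mu\in\mathbb R$ such that $(\nabla f(x)-\mu\nabla h(x))^T(z-x)\ge0$ for all $z\in\Pi$.

Then, for some $\rho\geq0$, we have $f+\rho|h|\ge0$ on $\Pi$ near $x^\star$.

*Proof.* We use induction on $\dim\Pi$, dimension zero being trivial. Near $x^\star$, the polyhedron is a finite union of simplicial cones with apex $x^\star$, and each inherits the hypotheses. We may therefore take $x^\star=0$ and $\Pi=\mathbb R^k_+$. The hypotheses also hold for $-h$, so it suffices to treat points with $h(x)>0$.

Suppose that $\partial_jh(0)<0$ for some $j$. Increasing $x_j$ by at most $Ch(x)$ then leads to a zero of $h$ in $\Pi$, and (i) gives $f(x)\ge-Ch(x)$.

Now suppose that $\nabla h(0)\ge0$. Adding a multiple of $h$ to $f$ affects neither the hypotheses nor the conclusion. Replacing $f$ by $f-(\mu-1)h$, with $\mu$ from (ii) at $0$, we obtain

$$
\nabla f(0)\ge\nabla h(0)\ge0.
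$$

Let $J=\{j\mid\partial_jf(0)=0\}$ and $\Gamma=\{x\ge0\mid x_j=0\text{ for }j\notin J\}$. On $\Gamma$, both $f$ and $h$ are homogeneous of degree two. By scaling, (i) and (ii), with $\Gamma$ in place of $\Pi$, hold at every zero of $h$ in $\Gamma$. They therefore hold on the simplex $\Delta=\{x\in\Gamma\mid\sum_jx_j=1\}$, whose dimension is less than $k$.

Each point of $\Delta$ has a relative neighbourhood on which $f+\rho|h|\ge0$ for some $\rho$. This follows from continuity if $h\ne0$ or $f>0$ at the point, and from the induction hypothesis otherwise. By compactness and homogeneity, one $\rho$ works on all of $\Gamma$.

Let $x\ge0$ be small with $h(x)>0$. Let $x^0$ be its projection on $\Gamma$, and put $\sigma=\|x-x^0\|_1$. Near $0$ we have $\partial_jf\ge\delta>0$ for $j\notin J$, so $f$ does not increase along the segment from $x$ to $x^0$. If $h$ has a zero on this segment, then $f(x)\ge0$ by (i). Otherwise $h(x^0)>0$, and

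$$
f(x)\ge f(x^0)+\delta\sigma,\qquad h(x)\ge h(x^0)-C\|x\|\sigma.
$$

Hence $f(x)+\rho h(x)\ge(\delta-\rho C\|x\|)\sigma\ge0$ for small $x$. □

### 3.2 Two quadratic forms on a quadric

We use two versions of the S-lemma for quadratic forms $f,h$ (Moré, 1993; Pólik & Terlaky, 2007).

- If $h$ takes a positive value and $f\ge0$ on $\{h\ge0\}$, then $f\ge\mu h$ everywhere for some $\mu\ge0$.
- If $h$ is indefinite and $f\ge0$ on $\{h=0\}$, then $f\ge\mu h$ everywhere for some $\mu\in\mathbb R$.

If $h(p)>0$ and $h(u)\ge0$, then $h(u+tp)>0$ for all $t>0$ or for all $t<0$. Thus

$$
\{h>0\}\text{ is dense in }\{h\ge0\}\text{ whenever it is nonempty.} \tag{3.1}
$$

In this subsection $a,f,h$ are quadratic forms, $e$ is a unit vector, and

$$
y(x)=e^Tx,\qquad H=e^\perp,\qquad M=\{x\mid y(x)=a(x)\}.
$$

**Lemma 3.3** Suppose that $h(p)>0$ for some $p\in H$, and that $f\ge0$ on $M\cap\{h=0\}$ near $0$. Then, for some $\rho\ge0$, we have $f\ge\rho h$ on $M\cap\{h<0\}$ near $0$.

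*Proof.* Near $0$, the set $M$ is a smooth graph $w\mapsto w+\psi(w)e$ over $H$, with $\psi(w)=O(\|w\|^2)$. Let $\tilde f,\tilde h$ be the compositions of $f,h$ with this map. Their Hessians at $0$ are those of $f|_H$ and $h|_H$.

Choose $\rho\geq0$ with $f(p)<\rho h(p)$. Then $\tilde f-\rho\tilde h$ is concave in the direction $p$ on a small open ball about $0$ in $H$. Fix $\delta>0$ such that $\pm\delta p$ lie in this ball and $\tilde h(\pm\delta p)>0$.

If $w$ is small and $\tilde h(w)<0$, then $w$ lies between two zeros of $\tilde h$ on the segment $[w-\delta p,w+\delta p]$. At both zeros $\tilde f-\rho\tilde h\ge0$. Concavity gives the same inequality at $w$. □

**Lemma 3.4** Suppose that $h$ takes a positive value, and that every $x\in M$ near $0$ satisfies:

(i) $f(x)\ge0$ if $h(x)\ge0$;

(ii) $\nabla f(x)\in\operatorname{span}\{e-\nabla a(x),\nabla h(x)\}$ if $f(x)=h(x)=0$.

Then, for some $\rho\ge0$, we have $f\ge\rho h$ on $M\cap\{h<0\}$ near $0$.

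*Proof.* By Lemma 3.3 we may assume $h\le0$ on $H$. Let

$$
B=\{z\mid h(z)>0,\ f(z)<0\}.
$$

If $B$ is empty, (3.1) and the S-lemma finish the proof. So assume $B\ne\emptyset$.

Every $z\in B$ has $y(z)\neq0$. If also $a(z)\ne0$, then $(y(z)/a(z))z$ belongs to $M\cap B$. By (i), it lies outside a fixed ball about $0$. Hence there is $K$ such that

$$
|a(z)|\le K|y(z)|\,\|z\|\qquad\text{for all }z\text{ in the closure }\bar B. \tag{3.2}
$$

Since $h\le0$ on $H$, the set $N=\{u\in H\mid h(u)=0\}$ is a subspace. On $N$ we have $\nabla h(u)=\beta(u)e$ for a linear function $\beta$.

*Step 1: $f\ge0$ on $N$.* If $u\in N$ and $f(u)<0$, then $u\in\bar B$ by (3.1), so $a(u)=0$ by (3.2). The line $\mathbb Ru$ then lies in $M$, which contradicts (i). Consequently $N_0=\{u\in N\mid f(u)=0\}$ is a subspace.

*Step 2: on $N_0$ we have $\nabla f(u)=\gamma(u)e$ for a linear function $\gamma$.* Let $u\in N_0$.

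First suppose that $\beta(u)=0$, and take $z\in B$. Then

$$
h(u+tz)=t^2h(z),\qquad f(u+tz)=t\nabla f(u)^Tz+t^2f(z).
$$

So $u+tz\in B$ for all $t$ of one sign, and (3.2) gives $a(u)=0$. By (ii) at $tu\in M$, the vector $\nabla f(u)$ is a multiple of $e-t\nabla a(u)$ for every small $t\neq0$. If $\nabla f(u)\ne0$, comparing two values of $t$ shows that $e$ and $\nabla a(u)$ lie on the line spanned by $\nabla f(u)$. Thus

$$
\beta(u)=0\ \Longrightarrow\ a(u)=0,\text{ and either }\nabla f(u)=0\text{ or }\nabla f(u),\nabla a(u)\in\mathbb Re. \tag{3.3}
$$

Next suppose that $\beta(u)\ne0$ and that $\nabla f(u)^Tw<0$ for some $w\in H$. Choose $k$ with $k\beta(u)+h(w)>0$, and put $z_t=u+tw+kt^2e$. Then

$$
h(z_t)=t^2(k\beta(u)+h(w))+O(t^3),\qquad f(z_t)=t\nabla f(u)^Tw+O(t^2).
$$

So $z_t\in B$ for small $t>0$. By (3.2), $a(z_t)=O(t^2)$, which forces $a(u)=0$ and $\nabla a(u)^Tw=0$. Now (ii) at $tu\in M$ gives $\nabla f(u)\in\operatorname{span}\{e,\nabla a(u)\}$. Hence $\nabla f(u)^Tw=0$, a contradiction. This proves Step 2.

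Let $E=H\cap N_0^\perp$. On $E$ we have $h\le0$, and $f>0$ at every nonzero zero of $h$. By compactness of the unit sphere, $\varphi=f-\mu h$ is positive definite on $E$ for some $\mu\ge0$. Write $x=u+w+ye$ with $u\in N_0$, $w\in E$ and $y=y(x)$. Step 2 gives

$$
\varphi(x)=\varphi(w+ye)+(\gamma(u)-\mu\beta(u))\,y. \tag{3.4}
$$

*Step 3: the case $\beta\not\equiv0$ on $N_0$.* Choose $u_0\in N_0$ with $\beta(u_0)=1$, and let $\rho=\max\{\mu+1,4|\gamma(u_0)|\}$. Suppose that $x\in M$ satisfies $\eta:=-h(x)>0$ and $f(x)<-\rho\eta$. We show that $x$ is bounded away from $0$.

We have $\varphi(x)<-\eta$, while (3.4) gives $\varphi(x)\ge-C|y|\|x\|$. Therefore $y\ne0$ and $\eta/|y|\le C\|x\|$. Put $z_j=x+j(\eta/y)u_0$. For $j=2,3,4$,

$$
h(z_j)=(j-1)\eta>0,\qquad f(z_j)=f(x)+j\gamma(u_0)\eta<0.
$$

These three points lie in $B$, and they satisfy $y(z_j)=y$ and $\|z_j\|\le C\|x\|$. Since $a(z_j)$ is a polynomial of degree at most two in $j$, interpolation and (3.2) give

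$$
|y|=|a(x)|=|6a(z_2)-8a(z_3)+3a(z_4)|\le C|y|\,\|x\|.
$$

Hence $\|x\|\ge1/C$, as required.

*Step 4: the case $\beta\equiv0$ on $N_0$.* By (3.3), $a$ vanishes on $N_0$. So for $x\in M$,

$$
y=\nabla a(u)^T(w+ye)+a(w+ye). \tag{3.5}
$$

This gives $|y|\le C\|x\|(\|w\|+|y|)$, and hence $|y|\le C\|x\|\|w\|$ for small $x$. It follows that $\varphi(w+ye)\ge\delta\|w\|^2$ near $0$, for a fixed $\delta>0$. If $\gamma\equiv0$, then (3.4) gives $\varphi(x)\ge0$.

Otherwise $\{\gamma\ne0\}$ is dense in $N_0$, and (3.3) shows that $\nabla a(u)\in\mathbb Re$ for all $u\in N_0$. Then (3.5) gives $|y|\le C(\|x\||y|+\|w\|^2)$, so $|y|\le C\|w\|^2$ for small $x$. By (3.4),

$$
\varphi(x)\ge(\delta-C\|x\|)\|w\|^2\ge0.
$$

In both cases $f\ge\mu h$ on $M$ near $0$. □

### 3.3 Main theorems

**Theorem 3.5** Let $x^\star$ be a local minimizer of (1.1) that satisfies Assumption 3.1. The penalty is locally exact at $x^\star$ if and only if every $x\in F$ near $x^\star$ with $f(x)=f(x^\star)$ is a reduced KKT point. In particular, if $x^\star$ is a strict local minimizer, this condition concerns $x^\star$ alone.

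*Proof.* Necessity is part of Theorem 2.3. For sufficiency, note that Assumption 3.1 is preserved by restriction to $\mathcal A$. For (d), this is because $\mathrm{SFD}(x^\star)\subset V$. We therefore assume (2.4), and we subtract a constant so that $f(x^\star)=0$.

We also discard the inactive constraints. This changes neither $F$, $v$ nor the KKT points near $x^\star$, and it preserves (2.4). By Theorem 2.3, it does not affect local exactness. It remains to prove either (2.3) or

$$
f+\rho v\ge0\quad\text{near }x^\star\text{ for some }\rho\geq0. \tag{3.6}
$$

**Case (a).** Write $Q_i=\kappa_iQ$ and introduce a scalar variable $s$. Put

$$
h(x,s)=x^TQx-s,\qquad\tilde c_i(x,s)=c_i(x)-\kappa_ih(x,s).
$$

The functions $\tilde c_i$ are affine. Let $\Pi$ be the polyhedron defined by the constraints of (1.1) with $\tilde c_i$ in place of $c_i$.

Zeros of $h$ in $\Pi$ correspond to points of $F$, so Lemma 3.2(i) holds near $(x^\star,x^{\star T}Qx^\star)$. At a KKT point with multiplier $\alpha$, take $\mu=\sum_i\alpha_i\kappa_i$. Then $\nabla f-\mu\nabla h=\sum_i\alpha_i\nabla\tilde c_i$, which gives (ii).

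If $(x,Z)\in G$, then $(x,x^TQx+Q\cdot Z)\in\Pi$, and $|h|\le\|Q\|_2\operatorname{tr}Z$ at this point. Lemma 3.2 now yields (2.3).

**Case (b).** Fixing the weak signs of all the affine factors divides $\mathbb R^n$ into finitely many polyhedra. Let $\Pi$ be one that contains $x^\star$. On $\Pi$, the function $v$ coincides with a quadratic function $h$, and Lemma 3.2(i) holds.

Let $x\in\Pi$ be a KKT point with multiplier $\alpha$. The function $\sum_i\alpha_ic_i+\|\alpha\|_\infty h$ is nonnegative on $\Pi$ and vanishes at $x$. Its gradient at $x$ is $\nabla f(x)+\|\alpha\|_\infty\nabla h(x)$. So (ii) holds with $\mu=-\|\alpha\|_\infty$. Applying Lemma 3.2 to each such $\Pi$ gives (3.6).

**Cases (c) and (d).** Translate $x^\star$ to $0$, and call the constraints $c_1,c_2$, in either order. We use the following consequence of (2.4).

> (∗) If $h=\mu_1c_1+\mu_2c_2$ is a nonzero quadratic form, with $\mu_i\ge0$ for each inequality constraint, then $h$ takes a positive value.

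Indeed, if $h(x)=x^TQx$, then $Q\cdot(\bar x\bar x^T+\bar Z)\ge0$. Since $\bar Z\succ0$, this is impossible for $0\neq Q\preceq0$.

Under the Mangasarian–Fromovitz constraint qualification (MFCQ), $\operatorname{dist}(x,F)\le Cv(x)$ near $0$ (Robinson, 1976), and (3.6) follows. So assume that MFCQ fails. The gradients $\nabla c_1(0),\nabla c_2(0)$ then span a space of dimension one or zero.

*Dimension one.* Number the constraints so that $\nabla c_1(0)\ne0$, choosing $c_1$ to be an equality if possible. After a positive scaling, $c_1=y-a$ as in Section 3.2. We have $\nabla c_2(0)=\theta e$ and, by the KKT conditions, $\nabla f(0)=\lambda e$. The functions

$$
h=c_2-\theta c_1,\qquad\hat f=f-\lambda c_1
$$

are quadratic forms that agree with $c_2$ and $f$ on $M$. They satisfy Lemma 3.4(ii), by the KKT hypothesis.

Suppose that $c_1$ is an inequality. If $c_2$ is an equality, then $\theta=0$ by our numbering. If $c_2$ is an inequality, then $\theta\le0$ because MFCQ fails. So in all cases (∗) applies to $h$ if $h\ne0$, and also to $-h$ if $c_2$ is an equality.

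We first prove the inequality in (3.6) on $M$. This is trivial if $h=0$, so let $h\neq0$.

1. If $c_2$ is an inequality, apply Lemma 3.4 to $\hat f$ and $h$.

2. Let $c_2$ be an equality with $h|_H\ne0$. Changing the sign of $c_2$ if necessary, assume that $-h$ takes a positive value on $H$. Lemma 3.3, applied to $\hat f$ and $-h$, gives $\hat f+\rho h\ge0$ on $M\cap\{h\ge0\}$ near $0$. Lemma 3.4, applied to $\hat f+\rho h$ and $h$, covers the points with $h<0$.

3. Let $c_2$ be an equality with $h|_H=0$. Then $h=y\ell$ for a linear form $\ell$. This is excluded by (c), so ACQ holds. If $c_1$ were an inequality, $h=c_2$ would vanish on the half-space $\mathrm{SFD}(0)$, contrary to $h\ne0$. Hence $c_1$ is an equality and $\mathrm{SFD}(0)=H$. The cubic form $a\ell$ vanishes on $F$, and therefore on $H$. By (∗), $h$ is indefinite, so $\ell|_H\ne0$. Thus $a|_H=0$ and $c_1=y(1-\ell')$ for a linear form $\ell'$. Near $0$ we then have $M=H$, and all points of $M$ are feasible.

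Now let $x$ be any small infeasible point. Write $x=\hat x+\tau e$, where $\hat x\in M$, $|\tau|\le2|c_1(x)|$, and $\tau$ has the sign of $c_1(x)$. Whenever $|\tau|\le Cv(x)$, Lipschitz continuity transfers the inequality from $\hat x$ to $x$, with a larger $\rho$. This settles all cases except that in which $c_1$ is an inequality and $\tau>0$. In that case $c_1\ge0$ on the segment from $x$ to $\hat x$. The KKT conditions give $\lambda\geq0$ if $\theta=0$, so three possibilities remain.

- *$\theta<0$.* Here $c_2$ is an inequality, and it increases along the segment at rate at least $|\theta|/2$. Either $\tau\le2v(x)/|\theta|$, or the segment contains a feasible point within this distance of $x$. Both alternatives give $f(x)\ge-Cv(x)$.

- *$\theta=0$ and $\lambda>0$.* We have $f(x)\ge f(\hat x)+\lambda\tau/2$ and $v(x)\ge v(\hat x)-C\|x\|\tau$. So the inequality passes from $\hat x$ to $x$ when $x$ is small.

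- *$\theta=\lambda=0$.* Now $f$ and $h=c_2\neq0$ are quadratic forms. Let $z\notin H$ satisfy the second constraint. Then $tz\in F$ for small $t$ with $ty(z)>0$, so $f(z)\ge0$.

  Such points $z$ are dense in the cone defined by the second constraint. For an inequality, this follows from (3.1). For an equality, $h$ is indefinite, so its zeros with nonzero gradient are dense among its zeros. Near such a zero, $\{h=0\}$ is a hypersurface. No open piece of it lies in $H$, because $h|_H\ne0$ by item 3.

  The S-lemma now gives $f\ge\mu h$, and hence $f(x)\ge-|\mu|v(x)$.

*Dimension zero.* Here $c_1,c_2$ are quadratic forms, and so is $f$ by the KKT conditions. Under (d), the closed cone $F$ equals $\mathrm{LFD}(0)=\mathbb R^n$, and (3.6) is trivial.

Assume (c). By homogeneity, $f\ge0$ on $F$ and every zero of $f$ in $F$ is a KKT point. Let $L=\ker Q_0\cap\ker Q_1\cap\ker Q_2$. Both $f$ and $v$ are invariant under translation along $L$ and homogeneous of degree two. By compactness, it suffices to prove $f+\rho v\ge0$ near each unit vector $u\in L^\perp$, with $\rho$ depending on $u$.

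This follows from continuity unless $u\in F$ and $f(u)=0$. If at most one constraint is active at such a point, use Case (a) and Theorem 2.3. If both are active, their gradients cannot both vanish, since the KKT conditions would then give $u\in L$. Moreover, (c) holds at $u$, because affine factors of a nonzero quadratic form vanish at $0$. The cases already proved therefore apply at $u$. □

**Theorem 3.6** Suppose that Assumption 2.4 holds and that every global minimizer of (1.1) satisfies Assumption 3.1. The following are equivalent.

1. There is $\bar P\succeq0$ such that the solution set of (2.1) is $S\times\{0\}$ for every $P\succ\bar P$.
2. Every point of $S$ is a reduced KKT point.

*Proof.* Combine Theorems 2.5 and 3.5. □

## 4. Examples and sharpness

### 4.1 Degenerate problems with an exact penalty

**Example 4.1** Consider

$$
\min\ s-r^2+rs-s^2\quad\text{s.t.}\quad c_1:=s-r^2\ge0,\quad rs\ge0,\quad r^2+s^2\le\tfrac1{16}.
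$$

On $F$ we have $r,c_1\in[0,\frac14]$, and

$$
f=c_1(1+r-2r^2-c_1)+r^3(1-r).
$$

So $S=\{0\}$. Two inequalities are active at $0$, and $\nabla f(0)=\nabla c_1(0)$. The third constraint makes $G$ bounded. By Theorem 3.6, the penalty is globally exact.

None of the usual sufficient conditions holds at $0$.

- ACQ fails, because $\mathrm{SFD}(0)$ is a quadrant and $\mathrm{LFD}(0)$ is a half-plane.
- The second-order sufficient condition fails, because $f(t,t^2)=t^3-t^4$.
- The Lipschitz error bound fails, because $v(-t,t^2)=t^3$ and $\operatorname{dist}((-t,t^2),F)\ge t$ for small $t>0$. Since $F$ has interior points, $\mathcal A=\mathbb R^2$. Lemma 2.2 then shows that $\operatorname{dist}(x,F)\le C\operatorname{tr}Z$ also fails on $G$.

SDR itself is inexact, as the point $x=0$, $Z=\operatorname{diag}(0,\frac1{16})$ shows.

**Example 4.2** Minimize $x_2$ subject to $x_1^2+x_2^2\ge1$ and $x_1^2+2x_2^2\le1$. Here $\mathcal A=\{x_2=0\}$. The minimizers $(\pm1,0)$ are reduced KKT points but not KKT points. So the semidefinite penalty is globally exact, while the $\ell_1$ penalty on $\mathbb R^2$ is not.

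### 4.2 Limits of first-order conditions

Let $q=\dim\operatorname{span}\{Q_1,\dots,Q_m\}$.

**Theorem 4.3** Fix integers $0\le q\le m$, and consider problems (1.1) with these parameters.

1. If $q\le1$ or $m\le2$, then Assumption 2.4 and ACQ at the global minimizers imply global exactness.
2. If $q\ge2$ and $m\ge3$, there is a problem with a strongly convex objective and a unique global minimizer, at which ACQ holds and the penalty is not locally exact.

Thus the second-order condition can be deleted from Theorem 2.5 of Gu, Du & Yuan (2021) precisely when $q\le1$ or $m\le2$.

*Proof.* ACQ implies the KKT conditions at a minimizer. So part 1 follows from Theorem 3.6, using (a) or (d).

For part 2, let $A$ be a symmetric $k\times k$ matrix, let $\varepsilon\in\{0,1\}$, and write $x=(z,s,w)\in\mathbb R^{k+2}$. Consider

$$
\begin{aligned}
\min\quad&w-s+\|x\|^2\\
\text{s.t.}\quad&z^TAz-s=0,\qquad w^2-s^2\ge0,\qquad w-\varepsilon s^2\ge0.
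\end{aligned}\tag{4.1}
$$

Feasible points satisfy $w\ge|s|$. Hence $f(x)\ge\|x\|^2$ on $F$, and $S=\{0\}$. The level sets of $f$ are bounded.

We have $\mathrm{LFD}(0)=\{s=0,\ w\ge0\}$. If $w>0$, then $(tz,t^2z^TAz,tw)\in F$ for small $t>0$. Since $\mathrm{SFD}(0)$ is closed, ACQ holds.

For $\xi\in\mathbb R^k$ and $t>0$, put $\sigma=\xi^TA\xi$ and

$$
x_t=(t\xi,\ t^2\sigma,\ t^4\sigma^2),\qquad Z_t=\operatorname{diag}(0,\dots,0,t^4\sigma^2).
$$

The three lifted constraints take the values $0$, $t^8\sigma^4$ and $(1-\varepsilon)t^4\sigma^2$. So $(x_t,Z_t)\in G$, and for every $P$,

$$
\mathscr L(x_t,Z_t,P)=t^2\,\xi^T(I-A)\xi+O(t^4). \tag{4.2}
$$

With $k=1$, $A=2$ and $\xi=1$, this is negative for small $t$. This proves part 2 for $(q,m)=(2+\varepsilon,3)$.

Repeating a constraint raises $m$ by one. Adding a new variable $r$, the objective term $r^2$ and the constraint $1-r^2\ge0$ raises both $q$ and $m$ by one. These operations preserve the stated properties and produce all remaining pairs. □

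If the equality in this example is replaced by $2z^2-s\ge0$, the origin remains the unique minimizer and a KKT point, and (4.2) still applies. So Theorem 3.6 does not extend to three inequalities. For $\varepsilon=0$, all constraints but the first are products of affine functions. Hence (b) cannot admit even one additional arbitrary constraint.

The restriction on equalities in (c) cannot simply be dropped either. Minimize $r^2+s^2-2s$ subject to $s-r^2=0$ and $rs=0$. The only feasible point is $0$, and it is a KKT point. For small $r>0$, the choice

$$
s=\frac{r^2}{1-r},\qquad Z=rs\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
$$

gives a point of $G$ with $\mathscr L=-r^2+O(r^3)<0$.

Suppose now that the objective is strongly convex, that $\mathcal A=\mathbb R^n$, and that the unique global minimizer is given. For $q\le1$, Theorem 3.6 decides exactness by one linear feasibility problem. One more Hessian direction makes the question hard.

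**Theorem 4.4** Deciding local or global exactness is co-NP-hard for rational problems with $q\le2$. This holds even if the objective is strongly convex, $\mathcal A=\mathbb R^n$, and the origin is the unique global minimizer and satisfies ACQ.

*Proof.* Take (4.1) with $\varepsilon=0$ and add the constraints $z\ge0$. The proofs of uniqueness and ACQ are unchanged. The point $x=(0,\operatorname{tr}A,0)$, $Z=\operatorname{diag}(I,1,1+(\operatorname{tr}A)^2)$ belongs to $G$, so $\mathcal A=\mathbb R^n$.

If $I-A$ is not copositive, then (4.2) with a suitable $\xi\ge0$ shows that local exactness fails at $0$.

Suppose that $I-A$ is copositive. Every $(x,Z)\in G$ satisfies $z\ge0$, $w\ge0$ and $s\le z^TAz+\|A\|_2\operatorname{tr}Z$. Therefore

$$
f(x)+\|A\|_2\operatorname{tr}Z\ge z^T(I-A)z\ge0,
$$

and the penalty is globally exact. Testing copositivity is co-NP-complete (Murty & Kabadi, 1987), which completes the proof. □

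## 5. Conclusions

The positive semidefinite penalty is locally exact precisely when the $\ell_1$ penalty is locally exact on $\mathcal A$. For the classes in Assumption 3.1, this reduces to the existence of multipliers on $\mathcal A$ at the minimizers, and Assumption 2.4 turns the local statement into a global one. The reduction can fail as soon as there are three constraints and two independent Hessians. Our proofs use compactness and do not give an explicit bound on the smallest exact $P$.
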